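\documentclass[11pt]{article}
\usepackage{fullpage,url,amssymb,amsmath,cite}

\def\calO{\mathcal{O}}
\def\calU{\mathcal{U}}
\def\calX{\mathcal{X}}
\def\bbR{\mathbb{R}}
\def\E{\mathbb{E}}
\def\KL{\mathrm{KL}}
\def\dmu{\,\mathrm{d}\mu}
\def\du{\,\mathrm{d}u}
\def\eps{\epsilon}
\def\inner#1#2{\langle {#1},{#2}\rangle}
\newenvironment{proof}{\noindent{Proof:}}{\hfill$\square$\medskip}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\title{On aggregating $w$-mixtures:\\ The quadratic cost of avoiding information loss in one round}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the estimation of a $w$-mixture, a mixture of $k$ prescribed densities with unknown weights, from $N$ samples spread over machines that each send one message.
Nielsen and Nock showed that Kullback-Leibler (KL) averaging of $w$-mixtures reduces to averaging $k$ weights, and described this aggregation as free of information loss.
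We prove that no messages of that size can preserve the statistical information.
With sufficiently many machines holding at least $k$ samples each, the centralized squared Hellinger risk $O(k/N)$ requires $\Omega(k^2)$ bits per machine on an explicit mixture family, whatever the local estimators and the merging rule.
Conversely, $O(k^2\log^3N)$ bits suffice for every mixture family and any number of machines, with no assumption on the density ratios or on the weights.
These bounds determine the trade-off between risk and average message length, up to logarithmic factors, when machines are numerous.
Finally, we show that the quadratic cost is due to the single round: with feedback, a nearly linear number of bits always suffices.
\end{abstract}

\noindent Keywords: Mixture family; KL-averaging; distributed estimation; communication lower bound; Hellinger divergence; Bregman divergence; Lewis weights.

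\section{Introduction}

Let $p_1,\ldots,p_k$ be $k\geq 2$ linearly independent probability densities on a measure space $(\calX,\mu)$.
Write $p(x):=(p_1(x),\ldots,p_k(x))^\top$ and $m_u:=\inner{u}{p}$ for $u\in\bbR^k$.
When $w$ lies in the probability simplex $\Delta\subset\bbR^k$, the density $m_w$ is a {\em $w$-mixture}~\cite{NN}, and these densities form a {\em mixture family}.

Suppose that $M$ machines hold independent datasets $\calO_1,\ldots,\calO_M$, each made of $n$ iid.\ samples from an unknown $m_w$, and let $N:=Mn$.
{\em KL-averaging}~\cite{LI} fits a model on each machine and returns the KL barycenter of the fitted models.
On a full exponential family, this recovers the global maximum likelihood estimator from the local ones~\cite{LI}.
On a mixture family the KL divergence is a Bregman divergence in $w$, so the barycenter is the arithmetic mean of the local weights.
Nielsen and Nock~\cite[Theorem~2]{NN} conclude that $w$-mixtures can be aggregated ``without information loss''.
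Their argument shows that the barycenter is computed exactly.
We ask whether the statement can be strengthened to a statistical one: how long must the messages be for the aggregate to be as accurate as an estimator that sees all the data?

We measure errors by $H^2(f,g):=\int(\sqrt f-\sqrt g)^2\dmu$.
Since $H^2\leq\KL$, our lower bounds hold for the KL divergence too.

\begin{definition}[One-shot aggregation]
In a {\em one-shot protocol with budget $B$}, machine $j$ computes a message $Y_j\in\{0,1\}^{B_j}$ from $\calO_j$, where $\sum_jB_j\leq MB$.
A central node computes a density $\hat m$ from the messages.
Private and shared randomness are allowed.
The {\em risk} of the protocol is $\sup_{w\in\Delta}\E H^2(m_w,\hat m)$.
We denote by $R(k,n,M,B)$ the supremum, over mixture families with $k$ components, of the infimum of this risk over protocols.
\end{definition}

Put $r:=\min\{k,n\}$.
For $B\geq k$ and enough machines, we shall prove that
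$$
R(k,n,M,B)\asymp\frac kN\max\left\{1,\frac{kr}{B}\right\}\quad\mbox{up to a factor $\log^3N$}.
$$
Corollary~\ref{cor:rate} is the precise statement, and Table~\ref{tab} lists the resulting message lengths.
Let us review the closest prior works:

\begin{itemize}
\item Without communication constraints, the worst-case risk is of order $k/N$ for $N\geq k$, both for $H^2$ and for KL.
For arbitrary components this is due to Compton, Lugosi, Mourtada, Qian and Zhivotovskiy~\cite{CLMQZ}.

\item For a fixed regular model and a fixed number of machines, Liu and Ihler~\cite{LI} express the second-order loss of merging local maximum likelihood estimators through the statistical curvature.
Averaging attains the centralized rate in regular models with not too many machines~\cite{ZDW}.

\item Communication lower bounds for Gaussian means~\cite{DJWZ,BGMNW} and for discrete distributions, which are mixtures of Dirac components~\cite{HOW,ACLST}, are at most linear in the dimension per machine, up to logarithms.
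They cannot be larger, since one can send a sufficient statistic.
Arjevani and Shamir~\cite{AS} prove a quadratic one-round bound for distributed optimization, where a machine holds an adversarially chosen matrix.
In our setting, all the data are iid.\ from one law with $k-1$ parameters.

\item Feedback is known to help in some estimation problems~\cite{DF,ACST}.
In particular, Acharya, Canonne, Sun and Tyagi~\cite{ACST} obtain a polynomial gap for block-sparse means with one sample per machine.
We follow their scheme of hiding from the machines which part of the data matters and bounding a $\chi^2$-divergence.
Our model is convex and has no sparsity constraint.
\end{itemize}

For mixture weights, we know of no earlier superlinear lower bound, and of no earlier one-shot protocol with $\mathrm{poly}(k,\log N)$ bits that attains the rate $k/N$ uniformly.

\begin{table}
\centering
\begin{tabular}{|l|l|l|l|}\hline
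Components & Protocol & Bits per machine & Reference\\ \hline\hline
Dirac masses & one-shot & $O(k\log n)$ & send the counts\\
worst case, $M\geq Ck$ & one-shot & $\Omega(k^2)$ & Corollary~\ref{cor:quad}\\
arbitrary & one-shot & $O(k^2\log^3N)$ & Theorem~\ref{thm:upper}\\
arbitrary & with feedback & $O(k\log n)$ & Theorem~\ref{thm:feedback}\\ \hline
\end{tabular}
\caption{Message lengths for attaining the centralized risk $O(k/N)$ when $n\geq k$.\label{tab}}
\end{table}

We proceed as follows.
In \S\ref{sec:lower}, we build the hard mixture family and prove the lower bound.
In \S\ref{sec:cert}, we show that a machine can certify the value of $m_w$, up to a constant factor, at all but about $k$ of its samples.
This yields the matching protocol of \S\ref{sec:upper}.
Feedback is treated in \S\ref{sec:feedback}.
Appendix~\ref{sec:app} states the standard inequalities (A1)--(A6) that we use.
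Throughout, $c$ and $C$ denote positive absolute constants whose values may change, logarithms are natural, and $[k]:=\{1,\ldots,k\}$.

\section{A quadratic lower bound for one-shot aggregation}\label{sec:lower}

\subsection{A mixture family with masks}

Let $k\geq4$, $d:=\lfloor k/4\rfloor$ and $K:=\min\{n,d\}$.
The sample space consists of $K$ {\em slots} $\{t\}\times\{\pm1\}^d$, $t\in[K]$, and of atoms $\star_0,\ldots,\star_d$.
The measure $\mu$ is the uniform probability measure on each slot, and gives mass $1$ to each atom.
The components are:
\begin{itemize}
\item for $t\in[K]$, a {\em mask}, with density $1$ on slot $t$;
\item for $i\in[d]$, two {\em signals} $(i,\pm)$, with density $(1\pm y_i)/(2K)$ at every $(t,y)$ and $1/2$ at $\star_i$;
\item the Dirac mass at $\star_0$.
\end{itemize}
They are linearly independent.
Indeed, in a vanishing combination the coefficients of $(i,+)$ and $(i,-)$ are opposite (look at $\star_i$) and equal (look at the coefficient of $y_i$), and the other components have disjoint supports.
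There are $K+2d+1\leq k$ components.
We complete them to $k$ with Dirac masses at new atoms, which receive weight zero.

Fix $\eps,\tau\in(0,1]$.
Given $S\in\{0,1\}^K$ and $\sigma\in\{\pm1\}^d$, give weight $S_t$ to mask $t$, weight $K\eps(1\pm\tau\sigma_i)/d$ to signal $(i,\pm)$, and weight $4n$ to $\star_0$.
Then divide by the total weight
$$
Z_S:=\sum_tS_t+2K\eps+4n\in[4n,7n].
$$
With $\theta:=\tau\sigma/d$, the resulting $w$-mixture has on the slots the density
\begin{equation}\label{eq:hard}
m_{S,\theta}(t,y)=\frac{S_t+\eps(1+\inner{\theta}{y})}{Z_S}.
\end{equation}
Its masses at the atoms are $4n/Z_S$ and $K\eps/(dZ_S)$, which do not depend on $\theta$.
We also use the mixture $m_{S,0}$ obtained with $\tau=0$.
We draw $S$ and $\sigma$ independently and uniformly.
(The risk is continuous in $w$, so restricting to the open simplex as in~\cite{NN} would change nothing.)

Call slot $t$ {\em open} if $S_t=0$.
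A machine sees about $K$ samples in the slots, each carrying $d$ bits.
A fraction of order $\eps$ of them fall in open slots, and these carry most of the information on $\sigma$.
The machine cannot tell which ones they are, because most occupied slots hold a single sample, whether they are open or not.
The central node can learn $S$, but only after the messages have been sent.

\subsection{The information carried by one message}

Consider machine $j$, and let its message $Y$ be a deterministic function of its data.
Let $T=(T_1,\ldots,T_n)$ record the slot or atom of each sample, and let $y_l\in\{\pm1\}^d$ be the sign vector of sample $l$ when $T_l$ is a slot.
Let $P^j_{S,\theta}$ be the law of $(T,Y)$ under $m_{S,\theta}$, and put
$$
a:=K\eps\tau^2/d\leq\eps.
$$

\begin{lemma}[Masking inequality]\label{lem:mask}
We have
$$
\E_{S,\sigma}\,\chi^2(P^j_{S,\theta}:P^j_{S,0})\leq a\min\left\{1,\ 9\eps+\frac{4B_j}{Kd}\right\}.
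$$
\end{lemma}

\begin{proof}
In this proof the data are drawn from $m_{S,0}$.
Given $(S,T)$, the $y_l$ are then independent and uniform.
Hence $((y_l)_l,Y)$ is independent of $S$ given $T$, and $\bar y_l:=\E[y_l\mid S,T,Y]$ does not depend on $S$.

{\em Linearization.}
Let $\kappa_t:=\eps/(S_t+\eps)\leq1$.
The likelihood ratio of the data is $\Lambda=\prod_{l=1}^n(1+\xi_l)$, where $\xi_l:=\kappa_{T_l}\inner{\theta}{y_l}$ on slots and $\xi_l:=0$ on atoms.
Given $(S,\sigma)$, the $\xi_l$ are iid.\ and centered, with second moment
$$
\sum_t\frac{S_t+\eps}{Z_S}\,\kappa_t^2\,\frac{\tau^2}{d}\leq\frac a{4n}.
$$
The $\chi^2$-divergence is the second moment of the conditional expectation of $\Lambda-1$ given $(T,Y)$.
It is thus at most $e^{a/4}-1\leq a$, which is the first bound.
By orthogonality, $\Lambda-1-\sum_l\xi_l$ has second moment at most $e^{a/4}-1-a/4\leq a^2/16$.
Averaging over $\sigma$, we get
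\begin{equation}\label{eq:lin}
\E_{S,\sigma}\,\chi^2(P^j_{S,\theta}:P^j_{S,0})\leq\frac{2\tau^2}{d^2}\,\E\|U\|^2+\frac{a^2}8,\qquad U:=\sum_l\kappa_{T_l}\bar y_l,
\end{equation}
where, from now on, sums over $l$ run over the samples in slots.

{\em The posterior of the masks.}
Let $n_t$ be the number of samples in slot $t$.
The posterior of $S$ given $T$ is proportional to $Z_S^{-n}\prod_t(S_t+\eps)^{n_t}$.
We remove the coupling factor $Z_S^{-n}$ by the usual Gamma augmentation for normalized weights~\cite{JLP}.
Given $S$, draw $\lambda>0$ independently of the data, with density $Z_S^n\lambda^{n-1}e^{-\lambda Z_S}/(n-1)!$.
Then
\begin{equation}\label{eq:gamma}
\E[e^{2\lambda}\mid S,T]=(1-2/Z_S)^{-n}\leq\left(1-\tfrac1{2n}\right)^{-n}\leq2.
\end{equation}
The posterior of $S$ given $(T,\lambda,Y)$ is proportional to $\prod_t(S_t+\eps)^{n_t}e^{-\lambda S_t}$.
This is a product measure that does not depend on $Y$.
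For $n_t\geq1$, the posterior probability $\pi_t$ that slot $t$ is open satisfies
$$
n_t\pi_t\leq n_te^\lambda\left(\frac\eps{1+\eps}\right)^{n_t}\leq \eps e^\lambda\, n_t2^{1-n_t}\leq\eps e^\lambda.
$$
So $\kappa_t$ has posterior mean $\bar\kappa_t\leq\eps+\pi_t\leq2\eps e^\lambda$ and posterior variance at most $\pi_t$.

{\em Mean and variance of $U$.}
By the posterior independence of the $\kappa_t$ and the Cauchy-Schwarz inequality in each slot,
$$
\E\big[\|U\|^2\mid T,\lambda,Y\big]
\leq\Big\|\sum_l\bar\kappa_{T_l}\bar y_l\Big\|^2+\sum_t\pi_t\Big\|\sum_{l:T_l=t}\bar y_l\Big\|^2
\leq\Big\|\sum_l\bar\kappa_{T_l}\bar y_l\Big\|^2+\eps e^\lambda\sum_l\|\bar y_l\|^2.
$$
Take expectations given $(T,\lambda)$.
By Jensen's inequality we may replace $\bar y_l$ by $y_l$ in the first term, which gives at most $d\sum_l\bar\kappa_{T_l}^2\leq4d\eps^2e^{2\lambda}\sum_tn_t$.
By (A4), the second term gives at most $\eps e^\lambda\cdot2B_j\log2$.
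Now $\E[\sum_tn_t\mid S]\leq K/2$, and $\E e^\lambda\leq\sqrt2$ by Eq.~\ref{eq:gamma}.
Therefore
$$
\E\|U\|^2\leq4dK\eps^2+2\eps B_j.
$$
Substituting in Eq.~\ref{eq:lin} and using $a\leq\eps$ proves the second bound.
\end{proof}

\subsection{From information to risk}

\begin{theorem}[Lower bound for one-shot aggregation]\label{thm:lower}
Let $k\geq4$, $r=\min\{k,n\}$, $B>0$ and $\rho:=\min\{1,B/(kr)\}$.
On the family above, every one-shot protocol with budget $B$ has risk at least
$$
c_0\min\left\{\frac{k}{N\rho},\ \frac{r\rho}{nk}\right\},
$$
where $c_0\in(0,1)$ is an absolute constant.
The minimum equals $k/(N\rho)$ when $M\geq k^2/(r\rho^2)$.
\end{theorem}

\begin{proof}
We bound the risk averaged over $(S,\sigma)$, so we may assume that the protocol is deterministic.
Take $\eps:=\min\{1,B/(Kd)\}$, and choose $\tau\in(0,1]$ so that
$$
a=\min\left\{\frac{K\eps}d,\ \frac d{416M\eps}\right\}.
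$$
The messages $\mathbf Y=(Y_1,\ldots,Y_M)$ are independent given $(S,\sigma)$.
Use the first bound of Lemma~\ref{lem:mask} if $\eps=1$, and the second otherwise.
Since $\KL\leq\chi^2$, the mutual information satisfies
$$
I(\sigma;\mathbf Y\mid S)\leq\sum_j\E\,\KL(P^j_{S,\theta}:P^j_{S,0})\leq13Ma\eps\leq d/32.
$$
By (A4), $\E\|\E[\sigma\mid S,\mathbf Y]\|^2\leq d/16$.

Let $\hat\sigma\in\{\pm1\}^d$ minimize $H(\hat m,m_{S,\hat\theta})$, where $\hat\theta:=\tau\hat\sigma/d$.
It is a function of $(S,\mathbf Y)$, and $H(m_{S,\theta},m_{S,\hat\theta})\leq2H(m_{S,\theta},\hat m)$.
Let $K_0$ be the number of open slots, so that $K_0\leq K$ and $\E K_0=K/2$.
We have $\E[K_0\inner{\hat\sigma}{\sigma}]\leq K\sqrt d\sqrt{d/16}=Kd/4$, and hence
$$
\E\big[K_0\|\hat\sigma-\sigma\|^2\big]=Kd-2\,\E[K_0\inner{\hat\sigma}{\sigma}]\geq Kd/2.
$$
For $\alpha,\beta\in[0,2]$, we have $(\sqrt\alpha-\sqrt\beta)^2\geq(\alpha-\beta)^2/8$.
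Keeping only the open slots in Eq.~\ref{eq:hard}, we find
$$
H^2(m_{S,\theta},m_{S,\hat\theta})\geq\frac{K_0\eps}{56n}\,\frac{\tau^2}{d^2}\,\|\hat\sigma-\sigma\|^2.
$$
Thus the risk is at least $a/(448n)$.
It remains to note that $d\geq k/7$, $K\geq r/7$ and $\rho\leq\eps\leq49\rho$.
\end{proof}

A protocol with budget $B$ also meets every larger budget.
Taking $\rho=c_0/(2\beta)$, we obtain:

\begin{corollary}[Quadratic messages are necessary]\label{cor:quad}
Let $n\geq k\geq4$, $\beta\geq1$ and $M\geq4\beta^2k/c_0^2$.
On the family above, a one-shot protocol with risk at most $\beta k/N$ has budget $B>c_0k^2/(2\beta)$.
\end{corollary}

\begin{corollary}[Information loss of KL-averaging]
Let $n\geq k\geq4$ and $M\geq k^3$.
On the family above, every protocol that sends $O(k)$ numbers of $O(\log N)$ bits per machine has risk $\Omega(k^2/(N\log N))$.
So does exact KL-averaging, for every choice of local estimators $\hat w_j\in\Delta$.
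\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:lower} with $B$ of order $k\log N$ and at least $k$, so that $\rho\geq1/k$.
For the second claim, round each $\hat w_j$ within $\Delta$ to $\ell_1$-accuracy $c_0/N$, which takes $O(k\log N)$ bits.
Since $H^2(m_u,m_v)\leq\|u-v\|_1$, the risk after rounding is at most twice the exact risk plus $2c_0/N$.
This last term is at most half of the lower bound.
\end{proof}

\section{Certifying a $w$-mixture at most points}\label{sec:cert}

We return to an arbitrary mixture family.
Let $s:=\sum_ip_i$, and discard the points where $s=0$.
The obstruction of \S\ref{sec:lower} comes from about $k$ samples at which the machine does not know the order of magnitude of $m_w$.
We now show that there are never many more such samples, and that the machine can recognize the others.

\subsection{A change of density}

The following lemma is a regularized form of Lewis' change of density for subspaces of $L_1$~\cite{Lewis,CP}, with the same determinant maximization proof.

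\begin{lemma}[Regularized Lewis density]\label{lem:lewis}
Let $f\geq0$ be integrable and let $\nu>0$.
There is a positive definite matrix $A$ such that $b:=\sqrt{p^\top Ap}$ and $g:=\sqrt{f^2+b^2}$ satisfy
\begin{equation}\label{eq:lewis}
A^{-1}=\nu\int\frac{pp^\top}g\dmu.
\end{equation}
Moreover, for every $w\in\Delta$,
\begin{equation}\label{eq:lewis2}
\int\frac{b^2}g\dmu=\frac k\nu,\qquad\int(g-f)\dmu\leq\frac k\nu,\qquad\int\frac{b^2}{g^2}\,m_w\dmu\leq\frac{2k}\nu+2H^2(f,m_w).
\end{equation}
\end{lemma}

\begin{proof}
Consider $\Phi(A):=\log\det A-2\nu\int\sqrt{f^2+p^\top Ap}\dmu$ on positive definite matrices.
By linear independence, $\gamma:=\min_{\|v\|=1}\int|m_v|\dmu>0$.
If $\alpha$ is the largest eigenvalue of $A$, then $\Phi(A)\leq k\log\alpha-2\nu\gamma\sqrt\alpha$.
Also $\Phi(A)\leq\log\det A$.
So the superlevel sets of $\Phi$ are compact, and $\Phi$ has a maximizer.
Eq.~\ref{eq:lewis} says that the gradient vanishes there.
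(We may differentiate under the integral because $\|p\|^2/g$ is bounded by a multiple of $s$, locally uniformly in $A$.)

Multiplying Eq.~\ref{eq:lewis} by $A$ and taking traces gives the first claim of Eq.~\ref{eq:lewis2}.
The second follows from $g-f=b^2/(g+f)$.
The third follows from $m_w\leq2g+2(\sqrt{m_w}-\sqrt f)^2$ and $b\leq g$.
\end{proof}

\subsection{The certified region}

Because $m_w$ is linear in $w$, it has exactly unbiased linear estimators, a classical fact~\cite{Boes}.
Lemma~\ref{lem:lewis} provides one with bounded terms, to which we apply an empirical Bernstein argument as in~\cite{MP}.
Set $L:=6\log N$.

\begin{lemma}[Certification]\label{lem:cert}
Let $\nu$ be an integer with $k\leq\nu\leq N$.
From $2\nu$ iid.\ samples of $m_w$, one can compute a function $f\geq s/\nu$ and a set $G\subset\calX$ such that, for every $w\in\Delta$, the following hold with probability at least $1-5N^{-2}$:
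\begin{enumerate}
\item[(a)] $f/2\leq m_w\leq3f/2$ on $G\setminus F$, for some set $F$ with $\int_Fs\dmu\leq N^{-3}$;
\item[(b)] $\int_{G^c}m_w\dmu\leq C_1kL^2/\nu$, where $C_1$ is an absolute constant.
\end{enumerate}
\end{lemma}

\begin{proof}
{\em Pilot estimate.}
Let $\calU$ be the set of $u\in\{1/\nu,2/\nu,\ldots\}^k$ with $\sum_iu_i\leq1+k/\nu$, so that $|\calU|\leq(2\nu)^k$.
Let $f$ maximize the likelihood of the first $\nu$ samples over $\{m_u:u\in\calU\}$.
Then $f\geq s/\nu$.
Some element of $\calU$ dominates $w$ coordinatewise, so the likelihood of $f$ is at least that of $m_w$.
For a fixed $u\in\calU$, Markov's inequality shows that the likelihood of $m_u$ reaches that of $m_w$ with probability at most
$$
\left(\int\sqrt{m_um_w}\dmu\right)^\nu\leq\exp\left(\frac k2-\frac\nu2H^2(m_u,m_w)\right).
$$
By a union bound, $\nu H^2(f,m_w)\leq CkL$ with probability at least $1-e^{-L}$.
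We condition on such an $f$, and take $A,b,g$ from Lemma~\ref{lem:lewis}.

{\em Definition of $G$.}
Let $y_1,\ldots,y_\nu$ be the other samples, and let $\psi_x(y):=p(x)^\top Ap(y)/g(y)$.
Define
$$
\hat f(x):=\sum_l\psi_x(y_l),\qquad\hat V(x):=\sum_l\psi_x(y_l)^2,\qquad W:=\sqrt{2L\hat V}+4Lb,
$$
and
$$
G:=\{|\hat f-f|+W\leq f/2\},\qquad F:=\{|\hat f-m_w|>W\}.
$$
The inequalities in (a) hold on $G\setminus F$ by construction.

{\em The set $F$ is negligible.}
Fix $x$ and let $V:=\E\hat V(x)$.
Eq.~\ref{eq:lewis} gives $\E\hat f(x)=m_w(x)$.
By Cauchy-Schwarz, $|\psi_x(y)|\leq b(x)b(y)/g(y)\leq b(x)$.
By (A1) and (A2), with probability at least $1-3e^{-L}$ we have, at the point $x$,
$$
|\hat f-m_w|\leq\sqrt{2LV}+\tfrac43Lb\qquad\mbox{and}\qquad\hat V\geq V-b\sqrt{2LV}.
$$
The second inequality implies $\sqrt V\leq\sqrt{\hat V}+b\sqrt{2L}$, and the first then gives $x\notin F$.
Hence $\E\int_Fs\dmu\leq3kN^{-6}$.
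By Markov's inequality, $\int_Fs\dmu\leq N^{-3}$ with probability at least $1-3N^{-2}$.

{\em The width $W$ is small on average.}
By Eq.~\ref{eq:lewis}, $\nu\int\psi_x(y)^2/g(x)\dmu(x)=b(y)^2/g(y)^2$.
So $\nu\int\hat V/g\dmu$ is a sum of independent variables with values in $[0,1]$.
By Eq.~\ref{eq:lewis2}, its mean is at most $2k+2\nu H^2(f,m_w)\leq CkL$.
By (A3), with probability at least $1-e^{-L}$,
$$
\int\frac{W^2}g\dmu\leq4L\int\frac{\hat V}g\dmu+32L^2\frac k\nu\leq\frac{CkL^2}\nu.
$$

{\em The mass of $G^c$.}
Consider a point outside $G\cup F$.
If $|m_w-f|>f/4$ there, then $m_w\leq90(\sqrt{m_w}-\sqrt f)^2$.
Otherwise $f/2<|\hat f-f|+W\leq f/4+2W$, so $f<8W$ and $g\leq f+b\leq9W$.
In that case $m_w\leq5f/4\leq10W\leq90W^2/g$.
Since $m_w\leq s$ on $F$, we conclude that
$$
\int_{G^c}m_w\dmu\leq N^{-3}+90H^2(f,m_w)+90\int\frac{W^2}g\dmu\leq\frac{C_1kL^2}\nu.
$$
The three failure probabilities add up to at most $5N^{-2}$.
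\end{proof}

\section{Rate-optimal aggregation with quadratic messages}\label{sec:upper}

\subsection{The protocol: A hybrid Bregman contrast}

Assume $N\geq k$.
If $n\geq3k$, let $\nu:=\lfloor n/3\rfloor$.
Machine $j$ computes $(f_j,G_j)$ from $2\nu$ samples by Lemma~\ref{lem:cert}, and keeps a list $\calO_j'$ of $\nu$ further samples.
If $n<3k$, let $\nu:=n$, $\calO'_j:=\calO_j$ and $G_j:=\emptyset$; the terms involving $f_j$ below are then absent.
Define the convex contrast
$$
\ell_j(u):=\nu\int_{G_j^c}m_u\dmu-\sum_{x\in\calO'_j\setminus G_j}\log m_u(x)
+\frac\nu2\int_{G_j}\frac{m_u^2}{f_j}\dmu-\sum_{x\in\calO_j'\cap G_j}\frac{m_u(x)}{f_j(x)}.
$$
Given $(f_j,G_j)$, the mean of $\ell_j(u)-\ell_j(w)$ is $\nu$ times the Bregman divergence between $w$ and $u$ for the generator
$$
u\mapsto\int_{G_j^c}m_u\log m_u\dmu+\frac12\int_{G_j}\frac{m_u^2}{f_j}\dmu.
$$
That is, we keep the Shannon negentropy off the certified region, and replace it by a quadratic form on that region.
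The expected contrast is minimized exactly at $w$, so no bias accumulates as $M$ grows.

Up to an additive constant, $\ell_j$ is determined by the following message:
\begin{enumerate}
\item the vectors $p(x)/s(x)\in[0,1]^k$ for $x\in\calO_j'\setminus G_j$;
\item if $n\geq3k$, the matrix $Q_j:=\nu\int_{G_j}pp^\top/f_j\dmu$ and the vector $\nu\int_{G_j^c}p\dmu-\sum_{x\in\calO_j'\cap G_j}p(x)/f_j(x)$.
\end{enumerate}
All entries lie in $[-N^2,N^2]$ because $f_j\geq s/\nu$.
We round them up to multiples of $N^{-6}$.
The central node minimizes the sum of the rounded contrasts over $\Delta_N:=\{u\in\Delta:\min_iu_i\geq N^{-3}\}$, and outputs the minimizer $\hat w$.
On $\Delta_N$ we have $m_u/s\geq N^{-3}$, so the total rounding error is at most $2MN^{-6}+N\cdot N^{-3}\leq1$.
Hence
\begin{equation}\label{eq:approx}
\sum_j\ell_j(\hat w)\leq\min_{u\in\Delta_N}\sum_j\ell_j(u)+2.
\end{equation}

\subsection{Risk of the aggregate}

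The next proof shrinks the simplex by a homothety in order to avoid a logarithmic loss.
This device appears in~\cite{BK} for universal portfolios and in~\cite[Theorem~2]{CLMQZ} for the local Hellinger entropy.
We combine it with a localized exponential moment in the style of~\cite{Zhang}.

\begin{lemma}[Risk of the minimum contrast estimator]\label{lem:risk}
Conditionally on any pairs $(f_j,G_j)$ that satisfy (a) of Lemma~\ref{lem:cert}, we have $\E H^2(m_w,m_{\hat w})\leq Ck/N$.
\end{lemma}

\begin{proof}
Let $Q:=\sum_jQ_j$ (zero if $n<3k$), and define on $\Delta$
$$
D^2(u,u'):=\nu\sum_j\int_{G_j^c}(\sqrt{m_u}-\sqrt{m_{u'}})^2\dmu+\frac14(u-u')^\top Q(u-u'),\qquad D(u):=D(u,w).
$$
Then $D$ satisfies the triangle inequality and $D^2$ is convex in each argument.
Also $D^2\leq3N^2$, because $|m_u-m_{u'}|\leq s\leq\nu f_j$.
On $G_j\setminus F_j$ we have $(\sqrt{m_u}-\sqrt{m_w})^2\leq2(m_u-m_w)^2/f_j$, and on $F_j$ the left side is at most $s$.
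Thus
\begin{equation}\label{eq:HD}
M\nu H^2(m_w,m_u)\leq8D(u)^2+1.
\end{equation}

{\em The quadratic part.}
With $v:=u-w$, write
$$
\ell(u):=\sum_j(\ell_j(u)-\ell_j(w))=\ell^0(u)+\frac12v^\top Qv-\inner{Z}{v},
$$
where $\ell^0$ collects the terms from the sets $G_j^c$, and $Z:=\sum_j\sum_{x\in\calO'_j\cap G_j}p(x)/f_j(x)-Qw$.
The vector $Z$ is centered.
Using (a) on $G_j\setminus F_j$, and $\|p\|\leq\nu f_j$ and $m_w\leq s$ on $F_j$, we get
$$
\E ZZ^\top\preceq\nu\sum_j\int_{G_j}\frac{pp^\top m_w}{f_j^2}\dmu\preceq\frac32Q+M\nu^3N^{-3}I\preceq\frac32(Q+I).
$$
So $\zeta:=Z^\top(Q+I)^{-1}Z+\frac12$ has mean at most $2k$.
Since $\|v\|^2\leq2$, we have $\inner Zv\leq\frac14v^\top Qv+\zeta$, that is,
\begin{equation}\label{eq:lprime}
\ell^1(u):=\ell^0(u)+\tfrac14v^\top Qv\leq\ell(u)+\zeta.
\end{equation}

{\em Two bounds at a fixed $u$.}
By independence,
$$
\E e^{-\ell^0(u)/2}=\prod_j e^{-\frac\nu2\int_{G_j^c}(m_u-m_w)\dmu}\left(1+\int_{G_j^c}(\sqrt{m_um_w}-m_w)\dmu\right)^\nu.
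$$
The inequality $1+z\leq e^z$ gives the first bound below, and (A6) gives the second:
\begin{equation}\label{eq:two}
\E e^{-\ell^1(u)/2}\leq e^{-D(u)^2/2},\qquad\qquad\E\ell(u)\leq4D(u)^2\quad\mbox{if $m_u\geq m_w/2$}.
\end{equation}
Apply the latter to $w':=(1-kN^{-3})w+N^{-3}(1,\ldots,1)\in\Delta_N$.
By convexity, $D(w')^2\leq kN^{-3}\cdot3N^2\leq3$.
So Eq.~\ref{eq:approx} yields $\E\ell(\hat w)\leq14$.

{\em The homothety.}
With $\du$ the Lebesgue measure on $\Delta$, let
$$
J:=\int_\Delta e^{D(u)^2/4-\ell^1(u)/2}\du,\qquad J_0:=\int_\Delta e^{-D(u)^2/4}\du.
$$
By Eq.~\ref{eq:two}, $\E J\leq J_0$, and therefore $\E\log(J/J_0)\leq0$.
For $u\in\Delta$, put $\bar u:=(u+w)/2$ and $u':=\frac{15}{16}\hat w+\frac1{16}\bar u$.
The map $u\mapsto u'$ is a homothety of ratio $1/32$ from $\Delta$ into itself.
By convexity,
$$
\ell(u')\leq\tfrac{15}{16}\ell(\hat w)+\tfrac1{16}\ell(\bar u),\qquad
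D(u',\hat w)\leq\tfrac14D(\bar u,\hat w)\leq\tfrac14\big(D(u)+D(\hat w)\big).
$$
Hence $\frac34D(\hat w)\leq D(u')+\frac14D(u)$, which implies $D(u')^2\geq\frac14D(\hat w)^2-\frac1{16}D(u)^2$.
Restrict the integral $J$ to the image of the homothety, and use these bounds and Eq.~\ref{eq:lprime}.
Jensen's inequality for the nonrandom probability measure $\mathrm d\pi:=J_0^{-1}e^{-D(u)^2/4}\du$ then gives
$$
\log\frac J{J_0}\geq-(k-1)\log32+\frac{D(\hat w)^2}{16}-\frac{15}{32}\ell(\hat w)-\frac\zeta2
+\int_\Delta\left(\frac{15}{64}D(u)^2-\frac{\ell(\bar u)}{32}\right)\mathrm d\pi(u).
$$
By Eq.~\ref{eq:two}, $\E\ell(\bar u)\leq4D(\bar u)^2\leq2D(u)^2$, so the last integral has nonnegative mean.
Taking expectations, we obtain $\E D(\hat w)^2\leq Ck$.
We conclude by Eq.~\ref{eq:HD} and $M\nu\geq N/4$.
\end{proof}

It remains to bound the message length in the worst case.
If $n<3k$, it is $O(nk\log N)$.
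If $n\geq3k$, we let each machine cut its list of uncertified samples after $2C_1kL^2+L$ entries.
Under (b), the length of the list is binomial with mean at most $C_1kL^2$, so by (A3) a cut occurs with probability at most $e^{-L}$.
Thus the probability that (a) or (b) fails, or that a cut occurs, on some machine is at most $6MN^{-2}\leq6/N$.
Since $H^2\leq2$, this adds at most $12/N$ to the risk.
Finally, $m_w\leq N^3m_{\hat w}$ always holds, so (A5) converts the bound to the KL divergence.
We have proved:

\begin{theorem}[Quadratic messages are sufficient]\label{thm:upper}
For every mixture family with $k$ components and all $n,M$ with $N\geq k$, there is a deterministic one-shot protocol in which every machine sends at most
$$
Ck\min\{n,k\log^2N\}\log N
$$
bits, and whose output $\hat w\in\Delta$ satisfies, for every $w\in\Delta$,
$$
\E H^2(m_w,m_{\hat w})\leq\frac{Ck}N,\qquad\E\,\KL(m_w:m_{\hat w})\leq\frac{Ck\log N}N.
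$$
\end{theorem}

\subsection{The trade-off between risk and message length}

The messages of Theorem~\ref{thm:upper} have at most $B^*:=C_2kr\log^3N$ bits, for an absolute constant $C_2$.
If $MB\geq B^*$, we can run the protocol on $M':=\min\{M,\lfloor MB/B^*\rfloor\}\geq1$ machines and leave the others silent.
The risk is then at most $Ck/(M'n)$, a bound which is trivial if $M'n<k$.
On the other hand, $B\geq k$ implies $\rho\geq1/r$, and so $k^2/(r\rho^2)\leq k^3$ in Theorem~\ref{thm:lower}.
Thus we get:

\begin{corollary}[Minimax risk of one-shot aggregation]\label{cor:rate}
Let $k\geq4$, $n\geq1$, $r=\min\{k,n\}$, $B\geq k$, $M\geq k^3$ and $MB\geq B^*$.
Then
$$
c\,\frac kN\max\left\{1,\frac{kr}B\right\}\ \leq\ R(k,n,M,B)\ \leq\ C\,\frac kN\max\left\{1,\frac{kr\log^3N}B\right\}.
$$
\end{corollary}

\section{On aggregation with feedback}\label{sec:feedback}

Suppose now that the machines speak in rounds.
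Each machine still speaks at most once, but it may read the messages of the earlier rounds.

\begin{theorem}[Nearly linear messages suffice with feedback]\label{thm:feedback}
For every mixture family with $k$ components and all $n,M\geq1$, the risk $Ck/N$ is attained in at most $\log_2(M+1)$ rounds, with $O(k\log(n+1))$ bits sent per machine.
\end{theorem}

\begin{proof}
Round $t=0,1,\ldots$ uses $2^t$ new machines, holding $N_t:=2^tn$ samples, and produces $w_t\in\Delta$.
Let $e_t:=\E H^2(m_w,m_{w_t})$.
In round $0$, one machine applies Theorem~\ref{thm:upper} to its own data and sends the result, rounded within $\Delta$ to multiples of $1/n$.
Then $e_0\leq Ck/n$.
(If $n<k$, any $w_0$ will do.)

In round $t\geq1$, condition on the past and apply Lemma~\ref{lem:lewis} with $f:=m_{w_{t-1}}$ and $\nu:=N_t/600$.
Put $X:=H^2(f,m_w)+k/\nu$ and $\|v\|_g^2:=\int m_v^2/g\dmu=v^\top A^{-1}v/\nu$.
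Each new machine computes $\sum_{x\in\calO_j}A^{1/2}p(x)/g(x)\in[-n,n]^k$.
It rounds each coordinate at random and without bias to a neighboring integer, and sends the result.
Let $\Sigma$ be the sum of these messages, and let $u:=\nu A^{1/2}\Sigma/N_t$.
By Eqs.~\ref{eq:lewis} and~\ref{eq:lewis2}, $\E u=w$ and
$$
\E\|u-w\|_g^2=\frac\nu{N_t^2}\,\E\|\Sigma-\E\Sigma\|^2\leq\frac\nu{N_t^2}\left(2N_tX+\frac{2^tk}4\right)\leq\frac X{200}.
$$
Let $w_t$ be the projection of $u$ on $\Delta$ for $\|\cdot\|_g$.
Then $v:=w_t-w$ satisfies $\|v\|_g\leq\|u-w\|_g$.

On $\{g\leq4m_w\}$, the Hellinger integrand $(\sqrt{m_{w_t}}-\sqrt{m_w})^2$ is at most $4m_v^2/g$.
On the complement it is at most $|m_v|$.
Since $H^2(g,f)\leq\int(g-f)\dmu\leq k/\nu$, we have $\int_{\{g>4m_w\}}g\dmu\leq4H^2(g,m_w)\leq8X$.
By Cauchy-Schwarz,
$$
H^2(m_w,m_{w_t})\leq4\|v\|_g^2+\sqrt{8X}\,\|v\|_g,
$$
whose conditional mean is at most $X/50+X/5\leq X/4$.
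Therefore $N_te_t\leq\frac12N_{t-1}e_{t-1}+150k$, and $N_te_t\leq Ck$ for all $t$.
The last complete round has $N_t\geq N/4$.
\end{proof}

\section{Summary and conclusion}

Although the KL barycenter of $w$-mixtures is computed exactly from $k$ weights per machine, messages of that length can lose a factor of order $k/\log N$ in risk.
When $n\geq k$ and $M\geq Ck$, the message length needed to reach the centralized Hellinger rate in one round is $k^2$, up to a factor $\log^3N$.
The two bounds have the same cause: a machine holds about $k$ samples whose importance it cannot assess, and each takes about $k$ bits to describe.
Feedback removes this cost.

Three points remain open.
We do not know the exact logarithmic factors, including the one in the KL bound of Theorem~\ref{thm:upper}.
We do not know the optimal message length when there are far fewer than $k$ machines.
Lastly, for $B<B^*$ the upper bound of Corollary~\ref{cor:rate} uses messages of unequal lengths, and we have not shown that equal lengths suffice.

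\appendix

\section{Standard inequalities}\label{sec:app}

In (A1)--(A3), $X=\sum_lX_l$ is a finite sum of independent variables, $V:=\sum_l\E X_l^2$, and $L>0$.

\begin{itemize}
\item[(A1)] If $|X_l|\leq b$, then $|X-\E X|>\sqrt{2LV}+\frac43Lb$ with probability at most $2e^{-L}$ (Bernstein's inequality~\cite{BLM}).

\item[(A2)] If $X_l\geq0$, then $X<\E X-\sqrt{2LV}$ with probability at most $e^{-L}$~\cite{Maurer}.

\item[(A3)] If $X_l\in[0,1]$, then $X>2\E X+L$ with probability at most $e^{-L}$, because $\E e^X\leq e^{(e-1)\E X}$.

\item[(A4)] If $\xi$ is uniform on $\{\pm1\}^q$, then $\E\|\E[\xi\mid Y]\|^2\leq2I(\xi;Y)$ for any random variable $Y$.
Indeed, $\E(\E[\xi_i\mid Y])^2\leq2I(\xi_i;Y)$ by Pinsker's inequality, and $\sum_iI(\xi_i;Y)\leq I(\xi;Y)$ by independence.

\item[(A5)] For probability densities, $H^2(f,g)\leq\KL(f:g)\leq\chi^2(f:g):=\int(f-g)^2/g\dmu$.
Moreover, $\KL(f:g)\leq3H^2(f,g)\max\{1,\log\sup(f/g)\}$; see~\cite[Lemma~1]{CLMQZ}.

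\item[(A6)] For $z\geq1/2$, we have $z-1-\log z\leq4(\sqrt z-1)^2$.
Indeed, with $q=\sqrt z$, the inequality $\log q\geq1-1/q$ bounds the left side by $(q-1)^2(1+2/q)$.
\end{itemize}

\end{document}
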